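\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the relative decay of positive semigroups and a characterization of $L^p$ among invariant function spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sklyar, Polak and Wasilewski asked when a $C_0$-semigroup $T$ with generator $A$ satisfies $\|T(t)(\mu-A)^{-1}\|/\|T(t)\|\to0$. For a positive semigroup with finite growth bound on $L^p$, $1\le p<\infty$, this never happens: every solution is dominated in norm, after a fixed delay, by a classical one. Our main result is a converse. Let $E$ be a Banach function space with order continuous norm. Assume that $E$ is either a translation invariant space between $L^\infty(\TT^d)$ and $L^1(\TT^d)$, $d\ge2$, or a rearrangement invariant space on $(0,1)$ or $(0,\infty)$. If $E$ is not one of the spaces $L^p$, then it carries a positive semigroup whose classical solutions all tend to zero, while its norm eventually exceeds a prescribed function of order $o(t)$. Moreover, a closed sublattice of $E$ carries a positive semigroup whose spectral bound is smaller than its growth bound. This gives a converse of Weis's stability theorem. On a Lebesgue space with a bounded variable exponent taking $n$ values, we show that positive semigroups with bounded classical solutions obey the sharp bound $O(t^{n-1})$ if $n<\infty$, and can grow exponentially if $n=\infty$.
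\end{abstract}

\section{Introduction}

Let $T=\{T(t)\}_{t\ge0}$ be a $C_0$-semigroup with generator $A$, growth bound $\omega_0(T)$ and spectral bound $s(A)$. Put $R_\mu=(\mu-A)^{-1}$ for a fixed $\mu\notin\sigma(A)$. The norm $\|T(t)\|$ measures the growth of all solutions of $\dot x=Ax$, and $\|T(t)R_\mu\|$ measures the growth of the \emph{classical} solutions, those starting in $D(A)$. For a bounded semigroup, Batty's theorem \cite{Ba94}, \cite{BaDu08} says that $\|T(t)R_\mu\|\to0$ exactly when $A$ has no imaginary spectrum. To extend this to unbounded semigroups, Sklyar, Polak and Wasilewski \cite{SPW} introduced the property
\begin{equation}\label{RD}
\lim_{t\to\infty}\frac{\|T(t)R_\mu\|}{\|T(t)\|}=0,
\end{equation}
which we call \emph{relative decay}. They gave a sufficient condition for it and asked for necessary and sufficient ones. Their examples show that on a Hilbert space all classical solutions may be bounded while $\|T(t)\|$ grows linearly.

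We consider this question for positive semigroups on Banach lattices. For these, the exponential growth rate of $\|T(t)R_\mu\|$ equals $s(A)$, see \cite[Section 5.3]{ABHN}. On the exponential scale, the comparison of the two norms is therefore the subject of the following theorem of Weis \cite{We95}, \cite{We98}.

\begin{thm}\label{Weis}
Every positive $C_0$-semigroup on a space $L^p(\nu)$, $1\le p<\infty$, satisfies $s(A)=\omega_0(T)$.
\end{thm}

Other proofs were given in \cite{MS96} and \cite{Vo}. The theorem has been extended to eventually positive semigroups \cite{Vo}, \cite{Arn2} and to noncommutative $L^p$-spaces \cite{CLR}. It fails on certain intersections of function spaces \cite{GVW}, among them $L^p\cap L^q$ \cite{Ar95}. Below the exponential scale, the growth of positive semigroups on $L^p$ has been estimated through the resolvent. If the classical solutions are bounded, then $\|R_\lambda\|=O(1/\lambda)$ as $\lambda\downarrow0$, and these estimates give $\|T(t)\|=O(t)$ \cite{RoVe18} and, for $1<p<\infty$, $\|T(t)\|=O(t^{1-\varepsilon})$ \cite{Arn1}.

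The method behind Theorem \ref{Weis} in fact yields $\|T(t+2)\|\le C\|T(t)R_\mu\|$ for all $t\ge0$ (Proposition \ref{dom}). So bounded classical solutions force boundedness, and \eqref{RD} is impossible unless $\omega_0(T)=-\infty$. Our main goal is to prove that this behaviour \emph{characterizes} $L^p$. We do so among all translation invariant function spaces on $\TT^d$, $d\ge2$, and all rearrangement invariant spaces on an interval, the norm being order continuous. In these classes $L^p$ is also the only space on all of whose closed sublattices Theorem \ref{Weis} holds. No convexity or regularity of the norm is assumed, and the exponent $p$ is produced by the proof. We are not aware of an earlier converse of this kind.

These results are proved in Section \ref{sec:main}. In Section \ref{sec:var} we drop the invariance. We find the largest growth compatible with bounded classical solutions on Lebesgue spaces with a bounded variable exponent, and we treat the spaces $L^p(0,1;F)$ for an arbitrary function space $F$ with order continuous norm.

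\section{Main result}\label{sec:main}

Write $\TT=\mathbb{R}/\mathbb{Z}$. We begin with a positive counterpart of the first example in \cite{SPW}. It displays the mechanism used in the whole paper.

\begin{exm}\label{ex1}
Let $X=\ell^1(L^1(\TT))\oplus\ell^2(L^2(\TT))$ with the sum norm. Let $V(t)$ rotate every coordinate by $t$, let $P$ replace every coordinate by its mean, and let $D$ divide the two $k$th coordinates by $k$. Put
\[
W\big((f_k),(g_k)\big)=\big(0,(\kappa_k*f_k)\big),\qquad \kappa_k=k\one_{[0,k^{-2}]} .
\]
Then $T(t)=V(t)e^{-tD}(I+tW)$ is a positive $C_0$-semigroup. Convolution with $\kappa_k$ has norm $\|\kappa_k\|_2=1$ from $L^1$ to $L^2$, so $t\le\|T(t)\|\le1+t$. On constants, however, it is multiplication by $1/k$, so $\|e^{-tD}(I+tW)P\|\le2$. By Lemma \ref{clock} below, $\|T(t)R_\mu\|$ is bounded. Thus \eqref{RD} holds.
\end{exm}

A \emph{Banach function space} over a $\sigma$-finite measure space is a Banach space $E$ of measurable complex functions such that $|f|\le|g|$ and $g\in E$ imply $f\in E$ and $\|f\|\le\|g\|$. We call such a space on $\TT^d$ \emph{homogeneous} if $L^\infty\subset E\subset L^1$ and the norm is order continuous and translation invariant. Then the continuous functions are dense in $E$, and so are the step functions on rational grids. Translations are strongly continuous, and every bounded functional is integration against a function. For these notions, and for rearrangement invariant spaces, see \cite[Sections 1.b and 2.a]{LT}.

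\begin{thm}\label{main}
Let $E$ be a homogeneous space on $\TT^d$, $d\ge2$, or a rearrangement invariant space with order continuous norm on $(0,1)$ or $(0,\infty)$. The following are equivalent.
\begin{enumerate}[(a)]
\item $E=L^p$ for some $1\le p<\infty$, with an equivalent norm.
\item For every positive $C_0$-semigroup on $E$ there is $C$ such that $\|T(t+2)\|\le C\|T(t)R_\mu\|$ for all $t\ge0$.
\item No positive $C_0$-semigroup on $E$ with $\omega_0(T)>-\infty$ satisfies \eqref{RD}.
\item Every positive $C_0$-semigroup on $E$ whose classical solutions all tend to $0$ is bounded.
\item $s(A)=\omega_0(T)$ for every positive $C_0$-semigroup on every closed sublattice of $E$.
\end{enumerate}
If these conditions fail and $\gamma(t)=o(t)$ as $t\to\infty$, then there is a positive $C_0$-semigroup on $E$ with $\omega_0(T)=0$ whose classical solutions all tend to $0$ and which satisfies $\|T(t)\|\ge\gamma(t)$ for all large $t$.
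\end{thm}

We comment on the scope of the theorem.
\begin{itemize}
\item It covers the separable Orlicz and Lorentz spaces, and also spaces that are not rearrangement invariant, such as the mixed norm spaces $L^p(\TT;L^q(\TT))$ with finite $p,q$.
\item The proof uses two independent directions of translation. We make no claim about homogeneous spaces on $\TT$ that are not rearrangement invariant.
\item The counterexample to (e) acts on a sublattice. We do not assert that $s(A)<\omega_0(T)$ can be achieved on $E$ itself.
\end{itemize}

The implication (a)$\Rightarrow$(b) is the short one. It rests on a form of the convolution estimate of Weis \cite{We98}, which we prove by the argument used in \cite{MS96} and \cite{Vo}.

\begin{lem}\label{holder}
Let $1\le p<\infty$, let $u:[0,1]\to L^p(\nu)$ be continuous and nonnegative, and put $a=(\int_0^1u(s)^p\,ds)^{1/p}$. Then $\|a\|\le\max_s\|u(s)\|$, and for every strongly continuous family $K(\sigma)$, $0\le\sigma\le2$, of positive operators on $L^p(\nu)$,
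\[
\int_0^1\Big\|\int_0^1K(1+r-s)u(s)\,ds\Big\|\,dr\le\Big\|\int_0^2K(\sigma)a\,d\sigma\Big\| .
\]
\end{lem}

\begin{proof}
The bound for $a$ follows from Fubini's theorem. Denote the inner integral on the left by $v(r)$. Let $h\ge0$ lie in the unit ball of $L^{p'}(0,1)$, and extend it by zero. H\"older's inequality, applied pointwise, and the positivity of $K$ give
\[
\int_0^1h(r)v(r)\,dr=\int_0^2K(\sigma)\int_0^1h(\sigma+s-1)u(s)\,ds\,d\sigma\le\int_0^2K(\sigma)a\,d\sigma .
\]
Take the supremum over a countable norming set of functions $h$. We get $(\int_0^1v(r)^p\,dr)^{1/p}\le\int_0^2K(\sigma)a\,d\sigma$ almost everywhere. The norm of the left side is $(\int_0^1\|v(r)\|^p\,dr)^{1/p}\ge\int_0^1\|v(r)\|\,dr$.
\end{proof}

\begin{prop}\label{dom}
Let $T$ be a positive $C_0$-semigroup on $L^p(\nu)$, $1\le p<\infty$. There is $C$ such that for every $x$ one can find $0\le y\in D(A)$ with $\|y\|+\|Ay\|\le C\|x\|$ and
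\[
\|T(t+2)x\|\le\|T(t)y\|,\qquad t\ge0 .
\]
In particular, $\|T(t+2)\|\le C'\|T(t)R_\mu\|$ for some $C'$ and all $t\ge0$.
\end{prop}

\begin{proof}
Let $M=\sup_{s\le1}\|T(s)\|$. Apply Lemma \ref{holder} to $u(s)=T(s)|x|$ and $K(\sigma)=T(t+\sigma)$. The function $a$ does not depend on $t$, we have $\|a\|\le M\|x\|$, and
\[
\|T(t+2)x\|\le M\int_0^1\big\|T(t+1+r)|x|\big\|\,dr\le\|T(t)y\|,\qquad y=M\int_0^2T(\sigma)a\,d\sigma .
\]
Finally, $y\in D(A)$ and $Ay=M(T(2)a-a)$.
\end{proof}

We turn to the converse. All our semigroups have the form in the next lemma.

\begin{lem}\label{clock}
Let $V$ be a positive contraction $C_0$-semigroup on a Banach lattice, with generator $G$, and let $P$ be a positive operator such that
\begin{equation}\label{res}
(I-G)^{-1}\le3P .
\end{equation}
Let $B$ be a bounded operator commuting with $V$ such that $e^{tB}\ge0$ for $t\ge0$. Then $T(t)=V(t)e^{tB}$ is a positive $C_0$-semigroup, and $\|T(t)R_\mu\|\le C\|e^{tB}P\|$ for $t\ge0$. If $V$ has period $1$, then \eqref{res} holds with $P=\int_0^1V(s)\,ds$.
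\end{lem}

\begin{proof}
The generator of $T$ is $G+B$ with domain $D(G)$, so $(I-G)R_\mu$ is bounded. The estimate follows from $0\le e^{tB}(I-G)^{-1}\le3e^{tB}P$. In the periodic case, $(I-G)^{-1}=(1-e^{-1})^{-1}\int_0^1e^{-s}V(s)\,ds$.
\end{proof}

Let $V$ be a positive isometric $C_0$-group of period $1$ on $E$, and let $P=\int_0^1V(s)\,ds$. Call a pair $(W,Y)$ \emph{admissible} for $V$ if $W$ is a positive operator on $E$ commuting with $V$, $Y$ is a closed $V$-invariant sublattice, and $|Wy|=W|y|$ for $y\in Y$. Consider the condition that, for some constant $C$,
\begin{equation}\label{H}
\|Wy\|\le C\,\|WP\|\,\|y\|\qquad\text{for all admissible $(W,Y)$ and all $y\in Y$.}\tag{H}
\end{equation}
We shall see that the failure of \eqref{H} for one coordinate translation produces the required semigroups, and that its validity for all of them forces $E=L^p$.

In Lemma \ref{local} and Proposition \ref{constr}, $E$ is any Banach function space with order continuous norm over $\TT^2\times\Omega$, with $\Omega$ $\sigma$-finite, on which the translations of $\TT^2$ form a strongly continuous group of isometries. We denote the translation in $x_1$ by $\tau_\theta$ and the translation in $x_2$ by $V(t)$. For measurable $J\subset\TT$, let $Q_J$ be multiplication by $\one_J(x_1)$. It commutes with $V$, and $Q_{J+\theta}=\tau_\theta Q_J\tau_{-\theta}$.

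\begin{lem}\label{local}
Suppose that \eqref{H} fails for $V$. Let $J,J'\subset\TT$ have positive measure, and let $L>0$. Then there are an admissible pair $(W,Y)$ and $y\in Y$ such that
\[
W=Q_{J'}WQ_J,\qquad Y\subset Q_JE,\qquad\|Wy\|>L\,\|WP\|\,\|y\| .
\]
\end{lem}

\begin{proof}
Choose an admissible pair $(W_0,Y_0)$ and $y_0\in Y_0$ with $|J||J'|\,\|W_0y_0\|>L\|W_0P\|\|y_0\|$. Since $\int_\TT Q_{J+\theta}\,d\theta=|J|I$ in the strong sense,
\[
|J||J'|\,W_0y_0=\int_\TT\int_\TT Q_{J'+\theta'}W_0Q_{J+\theta}\,y_0\,d\theta\,d\theta' .
\]
Hence, for some $\theta,\theta'$, the operator $W_1=Q_{J'+\theta'}W_0Q_{J+\theta}$ and the vector $y_1=Q_{J+\theta}y_0$ satisfy
\[
\|W_1y_1\|>L\|W_0P\|\|y_0\|\ge L\|W_1P\|\|y_1\| .
\]
We have $0\le W_1\le W_0$. So for $z\in Y_0$,
\[
W_0|z|=|W_0z|\le|W_1z|+|(W_0-W_1)z|\le W_1|z|+(W_0-W_1)|z|=W_0|z| ,
\]
and therefore $|W_1z|=W_1|z|$. Thus $W_1$ and the closure $Y_1$ of $Q_{J+\theta}Y_0$ form an admissible pair. Take $W=\tau_{-\theta'}W_1\tau_\theta$, $Y=\tau_{-\theta}Y_1$ and $y=\tau_{-\theta}y_1$.
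\end{proof}

\begin{prop}\label{constr}
Suppose that \eqref{H} fails for $V$.
\begin{enumerate}[(i)]
\item If $\gamma(t)=o(t)$, there is a positive $C_0$-semigroup on $E$ such that $\omega_0(T)=0$, the operators $T(t)R_\mu$ are uniformly bounded and tend strongly to $0$, and $\|T(t)\|\ge\gamma(t)$ for large $t$.
\item There is a positive $C_0$-semigroup on a closed sublattice of $E$ with $s(A)\le1$ and $\omega_0(T)=2$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Choose $1\le t_1<t_2<\dots$ tending to infinity such that $\gamma(t)\le2^{-k}t/e$ for $t\ge t_k$, and put $\varepsilon_k=1/t_{k+1}$. Partition $\TT$ into arcs $J_1,J_1',J_2,J_2',\dots$ of positive length. By Lemma \ref{local} there are positive operators $W_k=Q_{J_k'}W_kQ_{J_k}$ commuting with $V$ such that $\|W_k\|=1$ and $\|W_kP\|\le\varepsilon_k$. All products $W_kW_l$ vanish. Let $D$ be multiplication by $\sum_k\varepsilon_k\one_{J_k\cup J_k'}(x_1)$. It commutes with $V$ and with every $W_k$. For $B=\sum_k2^{-k}W_k-D$ we obtain
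\[
e^{tB}=e^{-tD}+\sum_k2^{-k}\,t\,e^{-\varepsilon_kt}\,W_k\ge0 .
\]
Let $T(t)=V(t)e^{tB}$. Then $1\le\|T(t)\|\le1+t$, so $\omega_0(T)=0$. For $t_k\le t\le t_{k+1}$, the $k$th term gives $\|T(t)\|\ge2^{-k}t/e\ge\gamma(t)$. On the other hand,
\[
\|e^{tB}P\|\le1+\sum_k2^{-k}\varepsilon_kt\,e^{-\varepsilon_kt}\le2 ,
\]
so $\sup_t\|T(t)R_\mu\|<\infty$ by Lemma \ref{clock}. If $z$ is supported over finitely many of the arcs, then $T(t)R_\mu z=R_\mu T(t)z\to0$. Such $z$ are dense by order continuity, and so $T(t)R_\mu\to0$ strongly.

(ii) As in \cite{GVW}, we let a shift act on an intersection of two differently weighted spaces. Here the intersection is realized as a graph inside $E$.

Fix an irrational $\alpha$. We first find sets $J_n\subset\TT$, $n\ge1$, of positive measure such that all the sets $J_n+i\alpha$, where $n\ge1$ and $0\le i\le2n+1$, are pairwise disjoint. Choose arcs $\Lambda_n$ so short that $\Lambda_n+i\alpha$, $0\le i\le2n+1$, are disjoint, and that
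\[
\sum_{l>n}(2n+2)(2l+2)|\Lambda_l|<|\Lambda_n|,\qquad n\ge1 .
\]
Remove from $\Lambda_n$ all the sets $\Lambda_l+(j-i)\alpha$ with $l>n$, $0\le j\le2l+1$ and $0\le i\le2n+1$. The remaining set $J_n$ has the required properties.

Put $J_n'=J_n+(n+1)\alpha$ and $U=\tau_\alpha$. By Lemma \ref{local} there are admissible pairs $(W_n,Y_n)$ with $W_n=Q_{J_n'}W_nQ_{J_n}$ and $Y_n\subset Q_{J_n}E$, and vectors $y_n\in Y_n$, such that
\[
\|y_n\|=\|W_ny_n\|=1,\qquad\|W_nP\|\le\tfrac12\,4^{-n} .
\]
For $0\le i\le n$ define
\[
\iota_{n,i}:Y_n\to E,\qquad\iota_{n,i}\,y=U^i(y+2^iW_ny).
\]
These maps preserve the modulus, commute with $V$, and have mutually disjoint ranges. Hence the closed linear span $X$ of their ranges is a $V$-invariant closed sublattice.

Let $Q$, $Q_0$ and $Q_0'$ be the projections $Q_J$ corresponding to the sets
\[
\bigcup_n\bigcup_{0\le i\le n}(J_n+i\alpha),\qquad\bigcup_n\bigcup_{0\le i<n}(J_n+i\alpha),\qquad\bigcup_n\bigcup_{0\le i<n}(J_n'+i\alpha),
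\]
respectively. The operator $B=U(Q_0+2Q_0')$ is positive, commutes with $V$, and has norm at most $2$. We have $B\iota_{n,i}=\iota_{n,i+1}$ for $i<n$ and $B\iota_{n,n}=0$. So $T(t)=V(t)e^{tB}$ leaves $X$ invariant. In the rest of the proof, the norms of $T(t)$, $B^n$ and $e^{tB}P$ are taken on $X$.

Since $\|\iota_{n,0}y_n\|\le2$ and $\|\iota_{n,n}y_n\|\ge2^n$, we have $\|B^n\|\ge2^{n-1}$. By positivity,
\[
\frac{(2t)^n}{2\,n!}\le\|T(t)\|\le e^{2t}\qquad\text{for all }n\ge1 .
\]
The choice $n=\lfloor2t\rfloor$ gives $\omega_0(T)=2$.

The finite sums $z=\sum\iota_{n,i}z_{n,i}$ with $z_{n,i}\in PY_n$ are dense in $PX$. For such a sum $\|z_{n,i}\|\le\|Qz\|$, and therefore
\[
\|z-Qz\|\le\sum_{n\ge1}\sum_{i=0}^n2^i\|W_nP\|\,\|Qz\|\le\|Qz\| .
\]
Thus $\|z\|\le2\|Qz\|$ for all $z\in PX$. Moreover $QB=UQ_0$, so $\|QBz\|\le\|Qz\|$. As $PX$ is invariant under $B$, it follows that
\[
\|B^mz\|\le2\|QB^mz\|\le2\|z\|,\qquad z\in PX,\ m\ge0 .
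\]
Hence $\|e^{tB}P\|\le2e^t$, and $\|T(t)R_\mu\|\le Ce^t$ by Lemma \ref{clock}. This implies $s(A)\le1$, see \cite[Section 5.1]{ABHN}.
\end{proof}

It remains to identify the spaces that satisfy \eqref{H}. Step 3 below uses the tensor power argument by which Aubrun and Nechita \cite{AuNe11} characterized multiplicative symmetric norms.

\begin{prop}\label{rigid}
Let $E$ be a homogeneous space on $\TT^d$, $d\ge2$. Suppose that \eqref{H} holds for each of the coordinate translation groups $V_1,\dots,V_d$. Then $E=L^p(\TT^d)$ for some $1\le p<\infty$, with an equivalent norm.
\end{prop}

\begin{proof}
Normalize the norm by $\|\one\|=1$. The constants implied by $\lesssim$ and $\asymp$ depend only on $E$. Let $P_i$ be the average over $x_i$, and let $P_i'$ be the average over all the other variables. Both are contractions. In particular $|\int h|=\|P_iP_i'h\|\le\|h\|$. All step functions below have rational breakpoints.

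\emph{Step 1. Three consequences of \eqref{H}.} Fix $i$.

A \emph{shear} translates $x_i$ by an amount that is a step function of the other variables. A shear $W$ is a finite sum of operators dominated by translations, so it is bounded. The pair $(W,E)$ is admissible for $V_i$, we have $WP_i=P_i$, and $W^{-1}$ is again a shear. Hence
\begin{equation}\label{shear}
\|Wf\|\asymp\|f\|\qquad\text{for all shears $W$ and all $f\in E$.}
\end{equation}

Next let $f\ge0$ be bounded and independent of $x_i$, and let $g\in E$ depend only on $x_i$. Then
\begin{equation}\label{product}
\|fg\|\asymp\|f\|\,\|g\| .
\end{equation}
For the upper bound take $W=fP_i'$ and $Y=P_i'E$. Here $Wg=fg$ and $WP_ih=f\int h$, so $\|WP_i\|\le\|f\|$. For the lower bound take a positive norming functional for $f$, average its density over $x_i$, and truncate it. This gives a bounded $\varphi\ge0$, independent of $x_i$, with $\int\varphi f\ge\|f\|/2$ and $|\int\varphi h|\le\|h\|$ for $h\in E$. Take $Wh=P_i'(\varphi h)$, and let $Y$ be the closure of $fP_i'E$. Then $W(fg)=(\int\varphi f)g$, the pair is admissible, and $\|WP_i\|\le1$. So \eqref{H} gives \eqref{product}.

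Finally, let $S_1,\dots,S_n$ be disjoint translates of a box $S$, that is, of a product of arcs and full circles. Let $S_1',\dots,S_n'$ be another such family. Suppose that all these sets are $V_i$-invariant and that $\|\sum a_j\one_{S_j'}\|\le L\|\sum a_j\one_{S_j}\|$ for all scalars $a_j$. Then, for $g_j\in E$ depending only on $x_i$,
\begin{equation}\label{transfer}
\Big\|\sum_jg_j\one_{S_j'}\Big\|\lesssim L\,\Big\|\sum_jg_j\one_{S_j}\Big\| .
\end{equation}
Indeed, the operator $Wh=|S|^{-1}\sum_j\one_{S_j'}P_i'(\one_{S_j}h)$ maps $\sum g_j\one_{S_j}$ to $\sum g_j\one_{S_j'}$. It forms an admissible pair with the closure of the set of all sums $\sum g_j\one_{S_j}$. If $a_j$ is the mean of $h$ over $S_j$, then $WP_ih=\sum a_j\one_{S_j'}$ and
\[
\Big|\sum_ja_j\one_{S_j}(x)\Big|\le\frac1{|S|}\int_{S-S}|h(x+z)|\,dz .
\]
Since $|S-S|\le2^d|S|$, translation invariance gives $\|WP_i\|\le2^dL$. Now \eqref{transfer} follows from \eqref{H}.

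\emph{Step 2. Symmetry and multiplicativity.} Fix $k\ge2$ and write $\xi=x_1$, $\eta=x_k$. For $m\ge1$ put $I_j=[j/m,(j+1)/m)$, $0\le j<m$. Let $g_0,\dots,g_{m-1}$ be step functions supported in $I_0$, and let $\pi$ be a permutation of the indices. Apply two shears to $\sum_j\one_{I_j}(\xi)g_j(\eta)$. First translate $\eta$ by $\pi(j)/m$ on $\{\xi\in I_j\}$, and then translate $\xi$ by $-j/m$ on $\{\eta\in I_{\pi(j)}\}$. The result is a product of a function of $\xi$ and a function of $\eta$. By \eqref{shear} and \eqref{product},
\begin{equation}\label{fold}
\Big\|\sum_j\one_{I_j}(\xi)g_j(\eta)\Big\|\asymp\|\one_{I_0}(\xi)\|\,\Big\|\sum_jg_j\big(\eta-\pi(j)/m\big)\Big\| .
\end{equation}

Let $a=\sum a_j\one_{I_j}\ge0$ and $a^\pi=\sum a_j\one_{I_{\pi(j)}}$, and let $h\ge0$ be a nonzero step function on $\TT$. Take $g_j(\eta)=a_j\one_{I_0}(\eta)h(m\eta)$ in \eqref{fold}, and use \eqref{product} on the left side:
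\[
\|a(\xi)\|\,\|\one_{I_0}(\eta)h(m\eta)\|\asymp\|\one_{I_0}(\xi)\|\,\|a^\pi(\eta)h(m\eta)\| .
\]
Dividing by the same relation for $a=\one$, we get
\begin{equation}\label{mult0}
\|a(\xi)\|\,\|h(m\eta)\|\asymp\|a^\pi(\eta)h(m\eta)\| .
\end{equation}
Put $N(h)=\|h(\eta)\|$. For $h=\one$, \eqref{mult0} says that $\|a(\xi)\|\asymp N(a^\pi)$ for every $\pi$. Two equimeasurable nonnegative step functions differ by a permutation of a common grid, so their $N$-norms are comparable. In particular $N(h(m\,\cdot))\asymp N(h)$, and \eqref{mult0} becomes
\begin{equation}\label{mult}
N\big(a\cdot h(m\,\cdot)\big)\asymp N(a)N(h).
\end{equation}

\emph{Step 3. Functions of one variable.} For rational $t\in(0,1]$ let $\psi(t)=N(\one_{[0,t)})$. By Step 2, $\psi(st)\asymp\psi(s)\psi(t)$. By Fekete's lemma the limit $\lim_n\psi(t^n)^{1/n}$ exists. It is comparable to $\psi(t)$, multiplicative and nondecreasing in $t$. Hence it equals $t^\vartheta$ for some $\vartheta\ge0$. The triangle inequality gives $m\psi(1/m)\ge1$, so $\vartheta\le1$. Order continuity gives $\psi(t)\to0$ as $t\to0$, so $\vartheta>0$. Put $p=1/\vartheta$. Then $N(h)\asymp\|h\|_p$ for step functions $h$ that are indicators.

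Now let $h\ge0$ be nonzero and constant on each $I_j$, and put $h_n(\eta)=h(\eta)h(m\eta)\cdots h(m^{n-1}\eta)$. The factors are independent, so $\|h_n\|_p=\|h\|_p^n$. By \eqref{mult} there is $C_1$, depending only on $E$, such that
\[
C_1^{-n}N(h)^n\le N(h_n)\le C_1^nN(h)^n .
\]
The function $h_n$ takes at most $(n+1)^m$ values. In any lattice norm, its norm lies between the maximum and the sum of the norms of its restrictions to the level sets. So the ratio $N(h_n)/\|h_n\|_p$ and its inverse are $O((n+1)^m)$. Taking $n$th roots and letting $n\to\infty$, we obtain
\begin{equation}\label{onevar}
\|h(\xi)\|\asymp\|h(\eta)\|\asymp\|h\|_p
\end{equation}
for all step functions $h$. Since $\xi=x_1$, the exponent $p$ does not depend on $k$.

\emph{Step 4. Functions of two variables.} Let $f(\xi,\eta)$ be constant on the squares $I_j\times I_l$, and put $\tilde f(\xi,\eta)=\one_{I_0}(\eta)f(\xi,m\eta)$. Apply \eqref{transfer} with $i=1$, in both directions, to the families $\{\eta\in I_l\}$ and $\{l/m^2\le\eta<(l+1)/m^2\}$, $0\le l<m$. In view of \eqref{onevar}, this gives
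\[
\|\tilde f\|\asymp m^{-1/p}\|f\| .
\]
On the other hand, apply \eqref{fold} to $g_j=\tilde f(j/m,\cdot)$. Since $\sum_j\|g_j\|_p^p=\|f\|_p^p$, relation \eqref{onevar} gives $\|\tilde f\|\asymp m^{-1/p}\|f\|_p$. Hence $\|f\|\asymp\|f\|_p$ for all step functions of $(x_1,x_k)$.

\emph{Step 5. Functions of all the variables.} Let $3\le k\le d$, and suppose that $\|f\|\asymp\|f\|_p$ for step functions of $x_1,\dots,x_{k-1}$. A step function of $x_1,\dots,x_k$ has the form $f=\sum_{j=1}^ng_j(x_k)\one_{S_j}$, where the $S_j$ are the cells of a regular grid in the first $k-1$ variables. Let $S_j'=\{(j-1)/n\le x_1<j/n\}$. By the hypothesis, \eqref{transfer} applies with $i=k$ and $L\lesssim1$ in both directions. Together with Step 4 it gives
\[
\|f\|\asymp\Big\|\sum_jg_j(x_k)\one_{S_j'}\Big\|\asymp\Big\|\sum_jg_j(x_k)\one_{S_j'}\Big\|_p=\|f\|_p .
\]
By induction, the two norms are equivalent on all step functions. These are dense both in $E$ and in $L^p$, so $E=L^p$.
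\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{dom} gives (a)$\Rightarrow$(b). If (b) and \eqref{RD} hold, then $\|T(t+2)\|/\|T(t)\|\to0$, so $\omega_0(T)=-\infty$. Thus (b)$\Rightarrow$(c). The uniform boundedness principle gives (b)$\Rightarrow$(d). A closed sublattice of $L^p$ is lattice isometric to a space $L^p(\nu)$ \cite[Theorem 1.b.2]{LT}, so (a)$\Rightarrow$(e) by Theorem \ref{Weis}.

For the remaining assertions, identify $(0,1)$ with $\TT^2$ and $(0,\infty)$ with $\TT^2\times\mathbb{N}$ as measure spaces. If \eqref{H} fails for some coordinate translation, we renumber the coordinates and apply Proposition \ref{constr}. It shows that (c), (d) and (e) fail, and it gives the last assertion of the theorem. So it suffices to prove (a) when \eqref{H} holds for every coordinate translation. For homogeneous spaces, and thus for rearrangement invariant spaces on $(0,1)$, this is Proposition \ref{rigid}.

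Let $E$ be rearrangement invariant on $\TT^2\times\mathbb{N}$. Let $\chi$ be the indicator of $\TT^2\times\{1\}$, and normalize the norm by $\|\chi\|=1$. Condition \eqref{H} passes to $\chi E$. By Proposition \ref{rigid} and rearrangement invariance, there is $p$ such that $\|f\|\asymp\|f\|_p$ whenever the support of $f$ has measure at most $1$. Let $f\ge0$ be a simple function, independent of $x_2$ and supported in $\TT^2\times\{1,\dots,m\}$. Choose $\varphi$ as in the proof of \eqref{product}, and repeat that proof with the operators
\[
h\mapsto f\int_\TT h(s,x_2,1)\,ds,\qquad h\mapsto\chi\sum_{k=1}^m\int_\TT\varphi(s,k)h(s,x_2,k)\,ds .
\]
It gives $\|fg\|\asymp\|f\|\|\chi g\|$ for bounded $g=g(x_2)$, with constants independent of $m$. For $g=\one_{[0,1/m)}$ the support of $fg$ has measure at most $1$. Hence $m^{-1/p}\|f\|_p\asymp m^{-1/p}\|f\|$. Every nonnegative simple function with support of finite measure is equimeasurable with such an $f$. By density, $E=L^p$.
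\end{proof}

\begin{rmk}
By Proposition \ref{dom} and the density of $D(A)$, a positive $C_0$-semigroup on $L^p$, $1\le p<\infty$, is bounded, strongly convergent or strongly stable as soon as its classical solutions have the corresponding property. By Theorem \ref{main}, each of these three statements is false on every other space in the classes considered there.
\end{rmk}

\section{Spaces without translation invariance}\label{sec:var}

Let $\Omega\subset\mathbb{R}^d$ have positive measure, and let $p:\Omega\to[1,\infty)$ be bounded and measurable. The space $L^{p(\cdot)}(\Omega)$ has the unit ball $\{f:\int_\Omega|f|^{p}\le1\}$. The space in Example \ref{ex1} is isomorphic to one of this type, with two exponents, and there the growth was linear. In general the number of exponents plays the role of the size of a Jordan block.

\begin{thm}\label{var}
Let $n\le\infty$ be the number of points in the essential range of the bounded exponent $p$. Consider the positive $C_0$-semigroups on $L^{p(\cdot)}(\Omega)$ whose classical solutions are all bounded.
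\begin{enumerate}[(i)]
\item If $n<\infty$, each of them satisfies $\|T(t)\|\le C(1+t)^{n-1}$ for some $C$, and one of them satisfies $\|T(t)\|\ge ct^{n-1}$ with $c>0$.
\item If $n=\infty$, one of them has $\omega_0(T)\ge1$. In particular, $s(A)\le0<\omega_0(T)$ for this semigroup.
\end{enumerate}
\end{thm}

\begin{proof}
We prove the upper bound here. The semigroups required in (i) and (ii) are constructed in Example \ref{ex2}.

For $n<\infty$ the space is a direct sum of $n$ bands $L^{p_i}$, with band projections $Q_i$. Put
\[
B_i=\int_0^1T(1-s)Q_iT(s)\,ds\ge0,\qquad\text{so that}\qquad B_1+\dots+B_n=T(1).
\]
For $x\ge0$ we have
\[
B_iT(t)B_ix=\int_0^1T(1-r)\int_0^1Q_iT(t+1+r-s)\,Q_iT(s)x\,ds\,dr .
\]
Apply Lemma \ref{holder} on $L^{p_i}$ to $u(s)=Q_iT(s)x$ and $K(\sigma)=Q_iT(t+\sigma)Q_i$. With $M=\sup_{s\le1}\|T(s)\|$ we get
\[
\|B_iT(t)B_i\|\le M^2\,\Big\|T(t)\int_0^2T(\sigma)\,d\sigma\Big\| .
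\]
The right side is bounded in $t$, because the integral maps into $D(A)$.

For $\Lambda\subset\{1,\dots,n\}$ put $B_\Lambda=\sum_{i\in\Lambda}B_i$. Expand $B_\Lambda^m$, $m\ge1$, into words. Sort the words by their first letter $i$ and by the position $l$ of the last occurrence of that letter. This gives
\[
B_\Lambda^m=\sum_{i\in\Lambda}\Big(B_iB_{\Lambda\setminus\{i\}}^{m-1}+\sum_{l=2}^mB_iB_\Lambda^{l-2}B_i\,B_{\Lambda\setminus\{i\}}^{m-l}\Big),
\]
where zeroth powers are the identity. Since $0\le B_iB_\Lambda^{l-2}B_i\le B_iT(l-2)B_i$, we obtain
\[
\|B_\Lambda^m\|\le C\sum_{i\in\Lambda}\sum_{j=0}^{m-1}\|B_{\Lambda\setminus\{i\}}^j\| .
\]
As $B_\emptyset=0$, induction on $|\Lambda|$ gives $\|B_\Lambda^m\|=O(m^{|\Lambda|-1})$ for nonempty $\Lambda$. In particular $\|T(m)\|=O(m^{n-1})$.
\end{proof}

A variable exponent space need not admit rotations. In the next example we replace them by fast random walks on finite cycles.

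\begin{exm}\label{ex2}
We construct a positive $C_0$-semigroup on $L^{p(\cdot)}(\Omega)$ with bounded classical solutions such that, for some $c>0$,
\begin{equation}\label{lower}
\|T(t)\|\ge\frac{c\,t^m}{m!\,(2m+6)}\qquad\text{for all $t\ge0$ and all integers $0\le m<n$.}
\end{equation}
Taking $m=n-1$ if $n<\infty$, and $m=\lfloor t\rfloor$ if $n=\infty$, completes the proof of Theorem \ref{var}.

\emph{A sequence space.} For $k\ge1$ let $n_k=n-1$ if $n<\infty$, and $n_k=k$ otherwise. Choose points $q_{k,0}<\dots<q_{k,n_k}$ of the essential range of $p$, and put $\delta_{k,i}=1/q_{k,i}-1/q_{k,i+1}$. Choose integers $l_k\ge k$ with $l_k^{-\delta_{k,i}}\le1/(2k)$ for all $i<n_k$. Let $\Gamma$ be the disjoint union of cycles $\Gamma_{k,i}=\mathbb{Z}/l_k^3\mathbb{Z}$, where $k\ge1$ and $0\le i\le n_k$. Write $q_j=q_{k,i}$ for $j\in\Gamma_{k,i}$. Let $Z$ be the space of sequences on $\Gamma$ with the unit ball $\{z:\sum_j|z_j|^{q_j}\le1\}$.

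Let $\Sigma$ be the cyclic shift by one step. On a cycle of length $N$ put $V(t)=e^{tN(\Sigma-I)}$, and let $P$ be the average over the cycle. Then $V$ is a positive contraction $C_0$-semigroup on $Z$, and $P$ is a contractive projection. On a cycle,
\[
(I-G)^{-1}=\frac1{N+1}\sum_{j\ge0}\Big(\frac N{N+1}\Big)^j\Sigma^j .
\]
This is a convex combination of $I,\Sigma,\dots,\Sigma^{N-1}$ whose weights differ by a factor of at most $(1+1/N)^N\le3$. So \eqref{res} holds.

Let $\kappa_k$ be the uniform distribution on $\{0,\dots,l_k^2-1\}$. Let $W$ map sequences on $\Gamma_{k,i}$ to sequences on $\Gamma_{k,i+1}$ by
\[
Wz=l_k^{2\delta_{k,i}}\,\kappa_k*z ,
\]
and let $W$ vanish on $\Gamma_{k,n_k}$. By Young's inequality, this map is a contraction from $\ell^{q_{k,i}}$ to $\ell^{q_{k,i+1}}$. On constants its norm is $l_k^{-\delta_{k,i}}\le1/(2k)$. Since $s^{q_{k,i+1}}\le s^{q_{k,i}}$ for $0\le s\le1$, any family of contractions from the cycles $\Gamma_{k,i}$ to the cycles $\Gamma_{k,i+1}$ defines a contraction on $Z$. Let $D$ be division by $k$ on $\Gamma_{k,i}$. Then $\|W\|\le1$ and $WP=\frac12DW'$, where $W'$ is a contraction commuting with $D$. The operators $V(t)$, $P$, $W$ and $D$ commute, and therefore
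\[
\|e^{t(W-D)}P\|\le\sum_{m\ge0}2^{-m}\Big\|\frac{(tD)^me^{-tD}}{m!}\Big\|\le2 .
\]
By Lemma \ref{clock}, the positive semigroup $T_0(t)=V(t)e^{t(W-D)}$ has bounded classical solutions.

Fix $t\ge0$ and $m<n$. Let $k$ be so large that $n_k\ge m$ and $l=l_k\ge2t$. Let $z$ be the indicator of $\{0,\dots,l^2-1\}\subset\Gamma_{k,0}$, so that $\|z\|=l^{2/q_{k,0}}$. The operator $V(t)$ shifts by a Poisson variable of variance $tl^3$. By Chebyshev's inequality, this variable is within $l^2$ of its mean with probability at least $1/2$. Hence $V(t)(\kappa_k^{*m}*z)$ has mass at least $l^2/2$ on a set of at most $(m+3)l^2$ points. By H\"older's inequality, its $\ell^{q}$-norm is at least $l^{2/q}/(2m+6)$ for every $q\ge1$. Taking $q=q_{k,m}$, we obtain $\|V(t)W^mz\|\ge\|z\|/(2m+6)$. Since
\[
T_0(t)z\ge e^{-t/k}\,\frac{t^m}{m!}\,V(t)W^mz ,
\]
letting $k\to\infty$ proves \eqref{lower} for $T_0$, with $c=1$.

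\emph{Passage to $L^{p(\cdot)}(\Omega)$.} Take $\beta_j>0$ with $\sum_{j\in\Gamma}\beta_j\le1$. Choose $\varepsilon_j>0$ so small that
\[
|s^r-s^{q_j}|\le\beta_j\qquad\text{for }0\le s\le3,\quad r\ge1,\quad|r-q_j|\le\varepsilon_j .
\]
The sets $\{|p-q_j|\le\varepsilon_j\}$ have positive measure. As Lebesgue measure has no atoms, they contain pairwise disjoint sets $\Omega_j$ of finite positive measure. Put
\[
e_j=|\Omega_j|^{-1/p}\one_{\Omega_j},\qquad\Phi z=\sum_jz_je_j,\qquad(\Psi f)_j=\frac1{|\Omega_j|}\int_{\Omega_j}\frac f{e_j} .
\]
If $\|z\|\le1$, then $\int|\Phi z|^p\le2$. Now let $\|f\|\le1$, and put $r=\max\{1,q_j-\varepsilon_j\}$. On $\Omega_j$ we have $s^r\le s^p+2\beta_j$ for all $s\ge0$. Jensen's inequality gives
\[
|(\Psi f)_j|^r\le\int_{\Omega_j}|f|^p+2\beta_j\le3 ,
\]
and hence $\sum_j|(\Psi f)_j|^{q_j}\le4$. So $\Phi$ and $\Psi$ are bounded positive operators, and $\Psi\Phi=I$.

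Let $\Delta(t)$ be multiplication by $e^{-(l_k^3+1)t}$ on $\Omega_j$ for $j\in\Gamma_{k,i}$, and by $e^{-t}$ on the rest of $\Omega$. It commutes with the projection $\Phi\Psi$. Put
\[
T(t)=\Phi T_0(t)\Psi+\Delta(t)(I-\Phi\Psi).
\]
This $C_0$-semigroup is the direct sum of an isomorphic copy of $T_0$ and an exponentially stable semigroup. So its classical solutions are bounded, and \eqref{lower} holds. The matrix of $T_0(t)$ is nonnegative, and its diagonal entries on $\Gamma_{k,i}$ are at least $e^{-(l_k^3+1)t}$. Therefore $\Phi T_0(t)\Psi\ge\Delta(t)\Phi\Psi$, and $T(t)\ge\Delta(t)\ge0$.\hfill$\square$
\end{exm}

We close with a version of Theorem \ref{main} that assumes no symmetry of the given space.

\begin{cor}
Let $F$ be a Banach function space with order continuous norm, let $1\le p<\infty$, and put $E=L^p(0,1;F)$. Then each of the conditions (b)--(e) of Theorem \ref{main} holds for $E$ if and only if $F$ is lattice isomorphic to a space $L^p(\nu)$.
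\end{cor}

\begin{proof}
If $F$ is lattice isomorphic to an $L^p$-space, then so is $E$, and (b)--(e) follow as before. Conversely, identify $E$ with $L^p(\TT^2;F)$. By Proposition \ref{constr}, each of (b)--(e) implies \eqref{H} for the translation in $x_2$. Let $f_1,\dots,f_m\in F$ be disjoint. Let $W$ translate $x_2$ by $j/m$ over the support of $f_j$, and act as the identity elsewhere. The pairs $(W^{\pm1},E)$ are admissible and $W^{\pm1}P=P$, so $\|W^{\pm1}\|\le C$. Applying $W$ to $\one_{[0,1/m)}(x_2)\sum_jf_j$, we obtain
\[
C^{-1}\Big(\sum_j\|f_j\|^p\Big)^{1/p}\le\Big\|\sum_jf_j\Big\|\le C\Big(\sum_j\|f_j\|^p\Big)^{1/p}.
\]
An order continuous Banach lattice in which all finite disjoint families satisfy these inequalities is lattice isomorphic to a space $L^p(\nu)$ \cite[Theorem 1.b.12]{LT}.
\end{proof}

\end{document}
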